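# Rolling Out Prequential Forecasters: How Long Must the Window Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative network trained with a prequential scoring rule maps a window of $k$ observations to a forecast $l$ steps ahead. Feeding the forecasts back as inputs defines a process, the *rollout*. We ask whether the rollout resembles the data when the score is minimized exactly. For random data, we classify the sets of lags which always preserve the marginal distribution; a window does so only if $k=1$ or $l=1$. For chaotic data, a window of fixed length allows perfect forecasts at every lead time, but keeping the rollout near the attractor requires much more. For mixing hyperbolic attractors with one unstable direction, the shortest window admitting a stable differentiable minimizer equals, up to constants, the largest amplification of an error over $l$ steps. It is therefore exponential in the lead time, and we identify the exponent for any number of unstable directions. Non-differentiable minimizers can escape this bound, but with $2\le k\le l$ they amplify errors by at least $\exp(\lambda l^2/(k-1)-O(l))$, where $\lambda$ is the maximal Lyapunov exponent. This is also sharp.

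## 1 Introduction

Pacchiardi et al. (2024) train generative networks for probabilistic forecasting by minimizing a scoring rule (SR) summed along a recorded sequence. Their network reads the last $k$ observations and forecasts at lead time $l$. To justify the objective, they associate to the network a distribution over whole trajectories, termed *$k$-Markovian with lag $l$*, and show that the prequential score is strictly proper within that class. This distribution is what one samples by running the network on its own outputs.

Propriety leaves open what such trajectories look like. Random data need not belong to the class. Deterministic data, such as the chaotic models in their experiments, do belong to it once the window determines the state. The score then constrains the network only on the attractor, while any rounding error moves the rollout off it. Hence, we ask: **for which $k$ and $l$ does some minimizer of the prequential score keep generating trajectories which look like the data?**

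Delay embedding suggests that a window about twice as long as the state dimension should suffice, as it gives perfect forecasts for all $l$. We show that this is far from true. The obstacle is that the network never sees its latest $l-1$ outputs. Our contributions are:

- For random data, we prove that the rollout of the minimizer always has the correct marginal distribution if and only if the lags are $\{a,2a,\dots,ka\}$ for some $a$. For all other lags it can explode, even on finitely dependent Gaussian data.
- For chaotic data, we construct smooth and stable minimizers for every embedded attractor and every lead time. We also prove a lower bound on the window, valid for all continuously differentiable minimizers, which matches the construction on mixing hyperbolic attractors.
- Without any regularity assumption, we bound from below the error amplification of minimizers with short windows, and show by example that the bound is attained.
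- For the Lorenz63 flow, observed as in Pacchiardi et al. (2024), we show that lead time $l=3$ already requires a window of more than 1200 observations.

Sec. 2 recalls prequential scores and delay embeddings, and Sec. 3 states our results. We review related works in Sec. 4, treat two examples in Sec. 5 and conclude in Sec. 6. Proofs are in Appendix A.

*Notation:* We write $x_{i:j}=(x_i,\dots,x_j)$ and set $n=k+l-1$. Observations take values in $\mathbb R^q$. Constants $c,C>0$ may change between lines; they depend on the data-generating system but not on $k$ or $l$.

## 2 Background

### 2.1 Prequential scores and rollouts

For a SR $S$ and a forecast distribution $P(\cdot\,|\,\cdot)$, the prequential score of a record is
$$\sum_t S\big(P(\cdot\,|\,y_{t:t+k-1}),\,y_{t+n}\big).$$
Suppose that the data are stationary and that $S$ is strictly proper with finite expectation (Gneiting and Raftery, 2007). The expected prequential score is then minimized precisely when $P$ is, almost surely, the conditional distribution of $Y_{t+n}$ given $Y_{t:t+k-1}$. We call this the *ideal forecast*. We assume throughout that it is available, so none of the failures below is due to limited data or capacity.

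Given $X_{0:n-1}$, the *rollout* draws successively $X_{t+n}\sim P(\cdot\,|\,X_{t:t+k-1})$, with fresh latent variables at each step.

### 2.2 Chaotic data

Let $f$ be a smooth diffeomorphism of a connected Riemannian manifold $M$, and let $\psi:M\to\mathbb R^q$ be smooth. We observe $Y_t=\psi(f^t\omega)$, where $\omega$ follows an invariant distribution with compact support $\Lambda$. Define
$$\Phi_j(\omega)=\big(\psi(\omega),\dots,\psi(f^{j-1}\omega)\big),\qquad \Lambda_j=\Phi_j(\Lambda),$$
so that $\Lambda_j$ is the set of true records of length $j$. We use two assumptions.

**A1** (Attractor) There is a relatively compact open set $U$ with $f(\overline U)\subset U$ and $\bigcap_{t\ge0}f^t(U)=\Lambda$.

**A2** (Embedding) For some $m$, the map $\Phi_m$ is injective on $\Lambda$ and has injective derivative at each point of $\Lambda$.

We call a set $U$ as in A1 a *trapping neighborhood*. Its images $f^t(U)$ are arbitrarily small trapping neighborhoods. Assumption A2 holds generically with $m=2\dim M+1$ (Takens, 1981; Sauer et al., 1991).

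The largest amplification of a small error within $j$ steps, and its exponential rate, are
$$D_j=\max_{0\le i\le j}\ \max_{\omega\in\Lambda}\|Df^i(\omega)\|,\qquad \lambda=\lim_{j\to\infty}\frac1j\log D_j .$$
Thus $\lambda$ is a worst-case Lyapunov exponent over the attractor.

We call $\Lambda$ *hyperbolic* if the tangent bundle over it splits into an invariant, uniformly contracted part and an invariant, uniformly expanded part $E^u\neq0$. We call it *mixing* if $f|_\Lambda$ is topologically mixing.

## 3 Rollouts of prequential minimizers

### 3.1 Random data

It costs nothing to replace the window by any set $L$ of $k$ positive lags, with $n=\max L$. The ideal forecast is then the distribution of $Y_t$ given $(Y_{t-j})_{j\in L}$. We start its rollout from a true record.

**Theorem 1.** *If $L=\{a,2a,\dots,ka\}$ for some $a$, then $X_t$ has the distribution of $Y_0$ for every $t$ and every stationary process. For any other $L$, there is a scalar Gaussian moving average of finite order for which $\operatorname{Var}X_t$ grows exponentially in $t$.*

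The proof is in Appendix A.1. The window $L=\{l,\dots,n\}$ has the required form only if $k=1$ or $l=1$. Every experiment of Pacchiardi et al. (2024) falls in one of these two cases. Outside them, no stationarity or mixing assumption protects the rollout, because the counterexamples are finitely dependent.

### 3.2 Chaotic data

For $k\ge m$, the ideal forecast is a point mass. A continuous map $h:(\mathbb R^q)^k\to\mathbb R^q$ therefore minimizes the expected score if and only if
$$h\circ\Phi_k=\psi\circ f^{\,n}\quad\text{on }\Lambda .$$
We call any map with this property *exact*. Exact maps are unconstrained outside $\Lambda_k$, and we ask whether this freedom can be used to correct errors.

**Definition 2.** An exact map $h$ is *stable* if for every $\epsilon>0$ there is $\delta>0$ with the following property. Every sequence with
$$\operatorname{dist}(x_{0:n-1},\Lambda_n)\le\delta,\qquad |x_{t+n}-h(x_{t:t+k-1})|\le\delta\quad(t\ge0)$$
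satisfies $\operatorname{dist}(x_{t:t+n-1},\Lambda_n)\le\epsilon$ for all $t\ge0$.

The tolerance $\delta$ accounts for small latent noise, approximation error and rounding. Stability does not ask the rollout to follow one particular orbit, which chaos forbids. It only asks that each stretch of it look like some stretch of the data.

Let $k^\star(l)$ be the smallest $k\ge m$ for which a stable exact $C^1$ map exists. Our main result is the following.

**Theorem 3.** *Assume A1 and A2, and let $\Lambda$ be hyperbolic and mixing. Then*
$$\lim_{l\to\infty}\frac1l\log k^\star(l)=\lambda .$$
*If additionally $\dim E^u=1$, then for all $l\ge1$*
$$c\,D_l\ \le\ k^\star(l)\ \le\ C\,D_l .$$

Forecasting needs $m$ observations at any lead time. Stable generation needs about as many observations as the factor by which an error can grow during the lead time. Theorem 3 is deduced in Appendix A.4 from the next two results, neither of which requires hyperbolicity.

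#### 3.2.1 Short windows are unstable

For a point $p$ with $f^Np=p$, let $E^u_p$ be the sum of the generalized eigenspaces of $Df^N(p)$ for eigenvalues of modulus greater than one.

**Theorem 4.** *Assume A1 and A2, and let $k\ge m$. If a stable exact $C^1$ map exists, then*
$$q(k+l-1)\ \ge\ \big|\operatorname{tr}\big(Df^N(p)|_{E^u_p}\big)\big|$$
*for every $1\le N<l$ and every $p\in\Lambda$ with $f^Np=p$.*

The proof (Appendix A.2) rests on a trace identity. An output cannot influence the next $l-1$ outputs, so the Jacobian of $N<l$ rollout steps has zero diagonal. The large eigenvalues inherited from $f$ must then be cancelled by the remaining ones. Stability confines those to the unit disc, so there must be many of them.

#### 3.2.2 Long windows can be made stable

**Theorem 5.** *Assume A1 and A2. For every $l\ge1$ and every*
$$k\ \ge\ C\,l\sum_{j=0}^{l-1}\frac{D_j}{j+1},$$
*there is a stable exact $C^\infty$ map. Its unperturbed rollouts started near $\Lambda_n$ converge to $\Lambda_n$.*

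The proof (Appendix A.3) chooses the derivative of $h$ along $\Lambda_k$. We first build a time-varying linear filter which measures the inconsistency of a perturbed record using a one-step prediction. We then cancel its coefficients at lags $1,\dots,l-1$ by composing it with many filters close to the identity. Each of these is stably invertible and adds at most $l-1$ lags, and counting them gives the bound.

### 3.3 Networks without differentiability

Theorem 4 uses the derivative of $h$, and Sec. 5.2 shows that this is essential. Short windows still have a cost for every network. Define the *gain*
$$\Gamma(h)=\limsup_{\delta\to0}\ \frac1\delta\,\sup\ \operatorname{dist}(x_{t:t+n-1},\Lambda_n),$$
where the supremum is over $t\ge0$ and over unperturbed rollouts with $\operatorname{dist}(x_{0:n-1},\Lambda_n)\le\delta$.

**Theorem 6.** *Assume A1 and A2, and let $\Lambda$ be hyperbolic. If $l>m$ and $\max(m,2)\le k\le l$, then every exact map, continuous or not, satisfies*
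$$\log\Gamma(h)\ \ge\ \frac{\lambda\,l^2}{k-1}-Cl .$$

For a fixed window, the exponent is thus quadratic in the lead time, whereas the dynamics alone would suggest $\lambda l$. The reason is that one entry needs about $l^2/(k-1)$ steps to influence a whole record, and discrepancies grow in the meantime. The proof is in Appendix A.5.

## 4 Related works

Delay embedding theorems (Takens, 1981; Sauer et al., 1991) give exact forecasts but say nothing about perturbations off the attractor. The distinction between direct and iterated forecasts goes back at least to Casdagli (1989). Park and Tu (2026) bound the prediction loss due to a short context in systems with process noise. Our lower bounds apply where that loss is zero.

It is known that a reconstructed system has spurious Lyapunov exponents, which depend on how the forecast map is extended (Dechert and Gençay, 1996; Lu et al., 2018). Closest to our setting, Berry and Das (2023) optimize over all $C^1$ extensions of an exact one-step map and bound the excess of its top exponent over the true one. Hart (2024) and Oishi et al. (2026) study transverse stability for reservoir computers. These works feed back one-step forecasts. We are not aware of an earlier bound, in either direction, on the window needed for stability at lead $l$. The role of periodic orbits in transverse instability is classical (Ashwin et al., 1996).

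In chaos control, measurement latency limits which orbits standard feedback schemes can stabilize (Hövel and Socolar, 2003; Claussen, 2007). Claussen also describes how remembering recent control actions removes the limit. That memory is what a lag-$l$ network lacks. Theorem 4 is an obstruction of the same kind for arbitrary differentiable maps, and Theorem 5 matches it on a whole, partially observed attractor.

Yule–Walker fits on a subset of lags are known not to be causal in general; see Brockwell et al. (2005) for subset autoregression. Theorem 1 identifies all the subsets for which this can happen.

Our proofs borrow several standard devices: the Levinson recursion, coprime factorization (Vidyasagar, 1985), the similarity of nearby projections (Kato, 1966), the hybrid argument, and consensus by taking maxima.

## 5 Examples

### 5.1 Lorenz63

Pacchiardi et al. (2024) record the second coordinate of the Lorenz63 model every $0.3$ time units, and use $k=10$, $l=1$. We consider the same observations of the exact flow, with parameters $(10,28,8/3)$. The attractor $\Lambda$ contains the origin and its unstable manifold (Tucker, 2002). The unstable multiplier of the origin over one step is
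$$\mu=\exp\big(0.15(\sqrt{1201}-11)\big)\approx34.75 .$$
The following result needs neither hyperbolicity nor A2 (Appendix A.6).

**Proposition 7.** *A stable exact $C^1$ map can exist only if $k+l-1\ge\mu^{2\lfloor(l-1)/2\rfloor}$.*

In particular, $l=3$ requires $k>1200$, and $k=10$ is insufficient for every $l\ge3$.

### 5.2 The cat map

Let $f$ be the automorphism of the torus $M=\Lambda=\mathbb R^2/\mathbb Z^2$ with matrix $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, and let $\psi$ be the standard embedding in $\mathbb R^4$. Here $m=1$ and $e^\lambda=(3+\sqrt5)/2$. By Theorem 3, $k^\star(l)$ is of order $e^{\lambda l}$. Theorem 4 at the origin gives, for instance, $k^\star(20)>2\cdot10^7$.

Maps with kinks behave very differently (Appendix A.7).

**Proposition 8.** *For the cat map and all $2\le k\le l$, there is a stable exact Lipschitz map with*
$$\log\Gamma(h)\le\frac{\lambda\, l^2}{k-1}+Cl .$$

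The map forms one forecast from each observation in the window and returns their coordinatewise maximum. Hence Theorem 6 is sharp, and allowing a maximum operation reduces the shortest stable window from order $e^{\lambda l}$ to at most $2$.

## 6 Conclusions

We studied the trajectory distribution induced by a minimizer of the prequential score. For random data, only the lags $\{a,\dots,ka\}$ guarantee the correct marginal distribution. For hyperbolic chaos, stable differentiable minimizers exist, but their window must grow like the amplification of errors over the lead time. If trajectories are wanted, this favors training with a lead time equal to the spacing of the inputs.

Our work has some limitations. First, Definition 2 is a worst-case notion imposed at every scale $\epsilon$. Theorem 4 does not exclude stability with high probability or at one fixed tolerance, and a smoothed maximum achieves the latter for the cat map. Second, Theorem 5 shows that a stable minimizer exists, not that training finds it. Finally, we prove matching lower bounds only for mixing hyperbolic attractors, and bounds matching up to constants only when there is one unstable direction.

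## Appendix A. Proofs of theoretical results

For a map $h$, one rollout step is
$$F(x_0,\dots,x_{n-1})=\big(x_1,\dots,x_{n-1},h(x_{0:k-1})\big).$$
Exactness means that $F\circ\Phi_n=\Phi_n\circ f$ on $\Lambda$.

### A.1 Proof of Theorem 1

Let $L=\{a,\dots,ka\}$. If $(X_{t-ka},\dots,X_{t-a})$ has the same distribution as in the data, then so does $(X_{t-ka},\dots,X_{t-a},X_t)$. Induction along each residue class modulo $a$ proves the first claim.

Now let $L$ be any other set. For a centered Gaussian process with autocovariance $\gamma$ and positive spectral density, the rollout is
$$X_t=\sum_{j\in L}c_jX_{t-j}+\sigma Z_t ,$$
where $\sigma>0$, the $Z_t$ are independent standard normal variables, and
$$\sum_{j\in L}\gamma(i-j)c_j=\gamma(i),\qquad i\in L. \tag{1}$$
Write $a_L(w)=1-\sum_{j\in L} c_jw^j$ and $1/a_L(w)=\sum_i g_iw^i$.

Suppose that $a_L(w_0)=0$ with $|w_0|<1$. Evaluating $a_L(w)\sum_{i\le t}g_iw^i$ at $w_0$ shows that $\max_{t-n<i\le t}|g_i|$ is at least a constant times $|w_0|^{-t}$. Since $\operatorname{Var}X_{t+n}\ge\sigma^2\sum_{i\le t}g_i^2$, the variance grows exponentially. It therefore suffices to find a finite moving average, with positive spectral density, for which such a zero exists. We use induction on $k$; the case $k=1$ is vacuous.

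*Case 1: some $j\in L\setminus\{n\}$ has $n-j\notin L$.* For small $\eta>0$ and $0\le r<n$, set
$$\theta_r=\frac{2\pi r}{n},\qquad p_r=\frac{1+2\eta\cos j\theta_r}{n}>0,\qquad u_r=-\frac{2\sin j\theta_r}{np_r}.$$
Consider the autocovariances $\gamma_\epsilon(t)=\sum_rp_r\cos((\theta_r+\epsilon u_r)t)$. With congruences modulo $n$,
$$\gamma_0(t)=\mathbf 1_{t\equiv0}+\eta(\mathbf 1_{t\equiv j}+\mathbf 1_{t\equiv-j}),\qquad \partial_\epsilon\gamma_\epsilon(t)\big|_{\epsilon=0}=t\,(\mathbf 1_{t\equiv j}-\mathbf 1_{t\equiv-j}).$$
At $\epsilon=0$, the matrix in Eq. (1) is $I+\eta A$, with $A_{nj}=1$ because $j\ne n-j$. The solution is the basis vector $\mathbf e_n$. Differentiating Eq. (1) at $\epsilon=0$ and using $n-j\notin L$ gives
$$(I+\eta A)\,\dot c=n\,\mathbf e_j .$$
Hence $\dot c_n=-n\eta+O(\eta^2)\ne0$, and $c_n>1$ for some small $\epsilon$.

This inequality persists when $\gamma_\epsilon(t)$ is replaced by $(1-|t|/H)_+\gamma_\epsilon(t)+H^{-1}\mathbf 1_{t=0}$ for a large integer $H$. That is the autocovariance of a finite moving average with positive spectral density. The zeros of $a_L$ have product of modulus $1/c_n<1$, so one lies in the open unit disc.

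*Case 2: $L'=L\setminus\{n\}$ satisfies $n-L'=L'$.* Then $L'$ is not of the form $\{a,\dots,(k-1)a\}$, as symmetry would force $n=ka$. Take the process given by induction for $L'$, and write $b^*(w)=w^nb(1/w)$ for a polynomial $b$.

By time reversal, the residual of $Y_{t-n}$ on the lags $L'$ has polynomial $a_{L'}^*$, and it has the same variance as the residual of $Y_t$. Let $\varrho\in(-1,1)$ be the correlation of the two residuals. Then
$$a_L=a_{L'}-\varrho\,a_{L'}^*,\qquad\text{so}\qquad (1-\varrho^2)\,a_{L'}=a_L+\varrho\,a_L^* .$$
If $a_L$ had no zero in the open disc, factoring it would give $|a_L^*|\le|a_L|$ there. Then $a_{L'}$ would have no zero in the disc either, a contradiction. ∎

### A.2 Proof of Theorem 4

We use the unstable manifold theorem in the following form (Hirsch et al., 1977, Section 5). Suppose a $C^1$ map, not necessarily invertible, fixes $x$. Let $E$ be the sum of the generalized eigenspaces of its derivative at $x$ for eigenvalues of modulus greater than one. Then there is an embedded $C^1$ disc through $x$, tangent to $E$, each point of which has a backward orbit converging to $x$. We call it the *unstable disc*.

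**Lemma 9.** *Let $h$ be exact, stable and $C^1$. Let $x\in\Lambda_n$ satisfy $F^Nx=x$, where $1\le N<l$. Then the unstable disc of $F^N$ at $x$ lies in $\Lambda_n$, and its tangent space $E$ satisfies $|\operatorname{tr}(DF^N(x)|_E)|\le qn$.*

*Proof.* Each point of the disc is reached by unperturbed rollouts starting arbitrarily close to $x$. By stability, it lies within $\epsilon$ of the closed set $\Lambda_n$ for every $\epsilon>0$.

For $0\le i<n$, block $i$ of $F^N(x_{0:n-1})$ is $x_{N+i}$. If $N+i<n$, this is an input block other than $x_i$. Otherwise it equals $h(x_{N+i-n:N+i-l})$, whose arguments all have index smaller than $i$. Thus the diagonal blocks of $DF^N$ vanish, and so does its trace. The eigenvalues not belonging to $E$ number at most $qn$ and have modulus at most one. ∎

Apply the lemma at $x=\Phi_n(p)$. By A2, $\Phi_n$ embeds a neighborhood of $\Lambda$.

The unstable disc of $f^N$ at $p$ lies in $f^t(U)$ for every $t$, hence in $\Lambda$. Differentiating $F^N\Phi_n=\Phi_nf^N$ along it gives
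$$DF^N\,D\Phi_n=D\Phi_n\,Df^N\quad\text{on }E^u_p. \tag{2}$$
Therefore $D\Phi_n(E^u_p)\subset E$.

Conversely, the unstable disc of $F^N$ lies in $\Lambda_n$, so it is the image under $\Phi_n$ of a $C^1$ disc in $\Lambda$. The identity in Eq. (2) also holds on the tangent space of that disc at $p$. This space is therefore $Df^N$-invariant with all eigenvalues outside the unit circle, so it lies in $E^u_p$.

Hence $E=D\Phi_n(E^u_p)$. By Eq. (2) the two restricted traces agree, and Lemma 9 gives the result. ∎

### A.3 Proof of Theorem 5

#### A.3.1 Filters

Let $\mathcal E,\mathcal E'$ be vector bundles, each equal to $TM$, the trivial bundle $\mathbb R^q$, or their direct sum. A *filter* is a sequence $a=(a_j)_{j\ge0}$ of linear maps $a_j(\omega):\mathcal E_{f^{-j}\omega}\to\mathcal E'_\omega$, continuous in $\omega\in\Lambda$. We call $j$ the *degree* of $a_j$. Products and norms are
$$(ab)_j(\omega)=\sum_{i=0}^ja_i(\omega)\,b_{j-i}(f^{-i}\omega),\qquad\|a\|=\sum_j\max_{\omega\in\Lambda}\|a_j(\omega)\| .$$
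The norm is submultiplicative. A filter is *summable* if its norm is finite. It is *finite* if only finitely many coefficients are nonzero and each extends smoothly to a neighborhood of $\Lambda$.

We use four elementary facts.

- If $a_0=I$, then $a$ has an inverse filter. Its coefficients are finite sums of products of those of $a$.
- If $\|a-I\|<1$, then $a$ has a summable inverse, by the Neumann series.
- For $s\in[0,1]$, the dilation $a[s]=(s^ja_j)_j$ satisfies $(ab)[s]=a[s]\,b[s]$.
- Along an orbit $\omega_t=f^t\omega$, filters act on sequences vanishing for $t<0$ by $(ae)_t=\sum_ja_j(\omega_t)e_{t-j}$, compatibly with products. Finite filters also act on two-sided sequences.

Let $W$ be the filter whose only nonzero coefficient is $W_1(\omega)=Df(f^{-1}\omega)$. Let $H$ be the filter whose only nonzero coefficient is $H_0=D\psi$. An infinitesimal perturbation of a true record has the form $Hv$ with $(I-W)v=0$.

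#### A.3.2 A one-step filter

**Lemma 10.** *There are finite filters $a,a',G$ and summable filters $V,V'$, where $a$ acts on $\mathbb R^q$ and $a_0=I$, such that*
$$aH=a'(I-W),\qquad (I-W)G=-V'a,\qquad I-HG=Va. \tag{3}$$
*Moreover, $\max_\Lambda\|(a^{-1})_j\|\le CD_j$ for all $j$.*

The first identity says that $a$ annihilates true perturbations. The other two say that $e$ is close to a true perturbation whenever $ae$ is small.

*Proof.* By A2, the map $v\mapsto(D\psi\,Df^{-j}v)_{j=1}^m$ is injective on $T_\omega M$ for $\omega$ near $\Lambda$. A smooth left inverse gives maps $G_1,\dots,G_m$ such that the degree-zero filters
$$R^{(j)}(\omega)=G_j(\omega)\,D\psi(f^{-j}\omega)\,Df^{-j}(\omega)$$
sum to $I$. Let $G$ be the filter with these coefficients and all others zero. Then $GH=\sum_jR^{(j)}W^j$, so
$$I-GH=Q(I-W),\qquad Q=\sum_{j=1}^mR^{(j)}(I+W+\dots+W^{j-1}),\qquad Q_0=I .$$
Define the block filters
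$$B=\begin{pmatrix}I-W\\H\end{pmatrix},\qquad J=\begin{pmatrix}0\\I\end{pmatrix},\qquad\Pi=I-B\,(Q\ \ G).$$
Since $(Q\ \ G)B=I$, we have
$$\Pi^2=\Pi,\qquad\Pi B=0,\qquad\Pi J=J-BG,\qquad\Pi[0]=J\,(-H\ \ I).$$

The idempotents $\Pi[s]$ depend continuously on $s$ in norm. For idempotents $p,p'$, the filter
$$pp'+(I-p)(I-p')=I+(2p-I)(p'-p)$$
gives $pp'$ when multiplied by $p$ on the left or by $p'$ on the right. It has a summable inverse when $p'$ is close enough to $p$. Multiplying these filters along a fine partition of $[0,1]$ gives a finite filter $u$, with summable inverse, such that
$$u\,\Pi=\Pi[0]\,u .$$
Also $u_0=I$, because all $\Pi[s]$ have the same degree-zero coefficient.

Define $(-a'\ \ a)=(-H\ \ I)\,u$. Then $a_0=I$ and
$$\Pi=u^{-1}J\,(-a'\ \ a).$$
Multiplying by $B$ on the right gives the first identity in Eq. (3). Multiplying by $J$ gives $J-BG=u^{-1}Ja$. This is the other two identities, with $V'$ and $V$ the upper and lower blocks of $u^{-1}J$.

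Eliminating $G$ from those two identities yields
$$a^{-1}=V-H(I-W)^{-1}V' .$$
The degree-$i$ coefficient of $(I-W)^{-1}$ is $Df^i(f^{-i}\omega)$. As $D_j\ge1$ is nondecreasing, the last claim follows. ∎

None of these filters depends on $k$ or $l$.

#### A.3.3 Removing the first $l-1$ lags

Let $\chi(s)=\sum_{j<l}D_js^j$ and $\sigma_l=\int_0^1\chi=\sum_{j<l}D_j/(j+1)$.

**Lemma 11.** *There is a finite filter $\beta$, with summable inverse, such that $\beta a=I-b$, where $b_j=0$ unless $l\le j\le Cl\sigma_l$.*

*Proof.* Let $\mathsf T$ delete all coefficients of degree at least $l$. For $0\le s'<s\le1$,
$$a[s]^{-1}a[s']=I+a^{-1}[s]\,\big(a[s']-a[s]\big).$$
Since $a$ is finite, $\|a[s']-a[s]\|\le C(s-s')$. Lemma 10 then gives a constant $C_1>0$, independent of $l$, with
$$\big\|\mathsf T\big(a[s]^{-1}a[s']\big)-I\big\|\le\tfrac12C_1(s-s')\chi(s).$$

Set $s_0=1$ and $s_{i+1}=\max\{0,\ s_i-1/(C_1\chi(s_i))\}$. Let $K$ be the first index with $s_K=0$, and define
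$$\beta=\mathsf T\big(a[s_0]^{-1}a[s_1]\big)\cdots\mathsf T\big(a[s_{K-1}]^{-1}a[s_K]\big).$$
Each factor is finite and within $1/2$ of $I$, so $\beta$ has a summable inverse. In degrees below $l$, the product telescopes to $a[1]^{-1}a[0]=a^{-1}$. Hence $b=I-\beta a$ vanishes in those degrees, and its highest degree is at most $K(l-1)+\deg a$.

It remains to bound $K$. For $i\le K-2$, let $r_i=\chi(s_{i+1})/\chi(s_i)$. Since $\chi$ is nondecreasing and $C_1(s_i-s_{i+1})\chi(s_i)=1$,
$$1=r_i+(1-r_i)\le C_1\int_{s_{i+1}}^{s_i}\chi+\log\frac1{r_i} .$$
Summing and using $\chi\ge1$ gives $K-1\le C_1\sigma_l+\log\chi(1)$. Finally, $\chi(1)\le l\sigma_l$ and $\sigma_l\ge\max(1,\log l)$, so $K\le(C_1+3)\sigma_l$. ∎

#### A.3.4 The forecast map

Take $k\ge\max(m,Cl\sigma_l)$, so that $b$ is supported in degrees $l,\dots,n$. A tubular neighborhood gives a smooth map $\pi$ from a neighborhood of $\Lambda_k$ to $M$, with $\pi\circ\Phi_k=\mathrm{id}$ near $\Lambda$. Near $\Lambda_k$, define
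$$h(x_{0:k-1})=\psi(f^n\omega)+\sum_{i=0}^{k-1}b_{n-i}(f^n\omega)\big(x_i-\psi(f^i\omega)\big),\qquad\omega=\pi(x_{0:k-1}).$$
Extend $h$ by a smooth cutoff with compact support. Then $F$ is globally Lipschitz, and $F\Phi_n=\Phi_nf$ on a neighborhood of $\Lambda$.

Fix $\omega\in\Lambda$ and a direction $e_{0:k-1}$, and put $v_t=Df^t\,D\pi\,e_{0:k-1}$ for $t\in\mathbb Z$. The derivative of $h$ at $\Phi_k(\omega)$ in this direction is
$$(\beta aHv)_n+\sum_{i<k}b_{n-i}(\omega_n)e_i .$$
The first term vanishes by Eq. (3), since $(I-W)v=0$. The linearized rollout along the orbit of $\omega$ is therefore
$$(\beta ae)_t=0,\qquad t\ge n. \tag{4}$$

#### A.3.5 Stability

Let $e$ solve Eq. (4), with $|e_{0:n-1}|\le1$ and $e_t=0$ for $t<0$. Then $r=\beta ae$ is supported on $\{0,\dots,n-1\}$ and is bounded uniformly in $\omega$. With $v=Ge$, Eq. (3) gives
$$(I-W)v=-V'\beta^{-1}r,\qquad e-Hv=V\beta^{-1}r .$$
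The filters on the right are summable. Hence $v_{t+1}-Df\,v_t$ and $e_t-D\psi\,v_t$ tend to zero, uniformly in $\omega$ and in the initial values. It follows that $e_{t:t+n-1}-D\Phi_n(\omega_t)v_t\to0$ uniformly. Thus there is $\tau\ge1$ such that, for all $\omega\in\Lambda$ and $\xi\in(\mathbb R^q)^n$,
$$\operatorname{dist}\big(DF^\tau(\Phi_n\omega)\,\xi,\ \operatorname{range}D\Phi_n(f^\tau\omega)\big)\le\tfrac18|\xi|. \tag{5}$$

Given $\epsilon>0$, choose a trapping neighborhood $U$ so small that:

- $\Sigma=\Phi_n(\overline U)$ lies within $\epsilon/2$ of $\Lambda_n$;
- on a neighborhood of $\overline U$, the map $\Phi_n$ is an embedding and $F\Phi_n=\Phi_nf$;
- Eq. (5) holds on $\overline U$ with $1/4$ in place of $1/8$.

Write a point near $\Sigma$ as $x=\Phi_n(\omega)+\xi$, with $\omega\in\overline U$ and $|\xi|=\operatorname{dist}(x,\Sigma)$. By Taylor's formula,
$$F^\tau x=\Phi_n\big(\exp_{f^\tau\omega}w\big)+\xi'+O(|\xi|^2),\qquad|w|=O(|\xi|),\quad|\xi'|\le|\xi|/4 .$$
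The set $f^\tau(\overline U)$ is a compact subset of $U$. So for small $\xi$, uniformly in $\omega$, the first term lies in $\Sigma$ and
$$\operatorname{dist}(F^\tau x,\Sigma)\le\tfrac12\operatorname{dist}(x,\Sigma).$$

For a sequence as in Definition 2, let $d_t=\operatorname{dist}(x_{t:t+n-1},\Sigma)$. As long as $d_t$ is small, $d_{t+\tau}\le d_t/2+C_h\delta$, with $C_h$ depending on $h$. Since $F$ is Lipschitz and $F(\Sigma)\subset\Sigma$, the intermediate times are controlled too. Hence $\sup_td_t=O(\delta)$, which is at most $\epsilon/2$ for small $\delta$. This proves stability.

Without perturbations, $d_t\to0$. The limit set of the rollout is then a compact subset of $\Sigma$ which $F$ maps onto itself. It therefore lies in $\bigcap_t\Phi_n(f^t\overline U)=\Lambda_n$. ∎

### A.4 Proof of Theorem 3

Let $D^u_j=\max_\Lambda\|Df^j|_{E^u}\|$. By hyperbolicity, $D^u_j\le D_j\le CD^u_j$, and there is $\kappa>1$ with $D_j\le C\kappa^{-(l-j)}D_l$ for $j\le l$. In particular, $\lambda>0$.

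*Upper bound.* Since $l/(j+1)\le l-j$ for $0\le j<l$,
$$l\sigma_l\le CD_l\sum_{j<l}(l-j)\kappa^{-(l-j)}\le CD_l .$$
Theorem 5 gives $k^\star(l)\le CD_l$, whatever the dimension of $E^u$.

*Lower bound when $\dim E^u=1$.* We use two standard properties of mixing hyperbolic attractors (Katok and Hasselblatt, 1995, Sections 18.3, 19.1 and 20.2), valid for small fixed $\epsilon>0$.

- *Specification:* there is $j_0$ such that every orbit segment of length $j$ is $\epsilon$-shadowed by a point $p\in\Lambda$ with $f^{j+j_0}p=p$.
- *Bounded distortion:* the unstable derivatives along two $\epsilon$-close segments differ by a factor bounded independently of their length.

Apply them to a segment attaining $D^u_j$, with $j=l-1-j_0$. We obtain a point $p$ fixed by $f^{l-1}$ whose unstable multiplier has modulus at least $cD_l$. Theorem 4 gives $q(k^\star(l)+l-1)\ge cD_l$. As $D_l$ grows exponentially, $k^\star(l)\ge cD_l$ for large $l$. Decreasing $c$ covers the remaining values.

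*Lower bound in general.* Fix a periodic point $p\in\Lambda$ of period $N$. Let $\mu_1,\dots,\mu_r$ be its distinct unstable multipliers, with multiplicities $\nu_i$ and largest modulus $\rho_p$. For an integer $j_1\ge r$, consider the traces $\sum_i\nu_i\mu_i^{j}$ for $j_1-r<j\le j_1$. They are obtained from $(\nu_i\mu_i^{j_1})_i$ by an invertible Vandermonde matrix independent of $j_1$. One of them therefore has modulus at least $c_p\rho_p^{j_1}$, with $c_p>0$. Taking $j_1=\lfloor(l-1)/N\rfloor$ in Theorem 4 gives
$$\liminf_{l\to\infty}\frac1l\log k^\star(l)\ge\frac1N\log\rho_p .$$
Kalinin (2011) proved that, for a Hölder linear cocycle over a system with the closing property, the uniform growth rate of the norm is the supremum of the top exponents at periodic points. Applied to $Df$ over $\Lambda$, this says that the supremum of the right-hand side over $p$ is $\lambda$. ∎

### A.5 Proof of Theorem 6

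Assume $\Gamma=\Gamma(h)<\infty$. Take $\omega,\omega'\in\Lambda$ at distance $\delta$. For $0\le i\le n$, let $x^{(i)}$ be the rollout whose first $i$ initial entries come from $\Phi_n(\omega')$ and whose other initial entries come from $\Phi_n(\omega)$. All of them start within $C^n\delta$ of $\Lambda_n$. As $\delta\to0$, they therefore stay within $\epsilon=(\Gamma+o(1))C^n\delta$ of it.

Choose $\omega^{(i)}_t\in\Lambda$ with $|x^{(i)}_{t:t+n-1}-\Phi_n(\omega^{(i)}_t)|\le\epsilon$. By exactness, we may take $\omega^{(0)}_t=f^t\omega$ and $\omega^{(n)}_t=f^t\omega'$. The map $\Phi_m$ is bi-Lipschitz on $\Lambda$ and $n>m$, so
$$\operatorname{dist}\big(\omega^{(i)}_{t+1},f\omega^{(i)}_t\big)\le C\epsilon. \tag{6}$$

The initial values of $x^{(i)}$ and $x^{(i+1)}$ differ only at time $i$. All lags lie in $[l,n]$, so these two rollouts can differ only at times in $i+\bigcup_{R\ge0}[Rl,Rn]$. Take $R=\lfloor(l-1-m)/(k-1)\rfloor$. The number of integers strictly between $Rn$ and $(R+1)l$ is
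$$l-1-R(k-1)\ge m .$$
The two rollouts thus agree at the $m$ times starting from $t_i=i+Rn+1$. Hence $\operatorname{dist}(\omega^{(i)}_{t_i},\omega^{(i+1)}_{t_i})\le C\epsilon$.

Let $T=(R+1)n$, so that $0\le T-t_i<n$. Propagating to time $T$ with Eq. (6) and summing over $i$ gives
$$\operatorname{dist}(f^T\omega,f^T\omega')\le nC^n\epsilon .$$
Choose $\omega$ and an unstable direction attaining $D^u_T$. Let $\omega'\to\omega$ in that direction along the local unstable manifold, which lies in $\Lambda$. Then $D^u_T\le nC^{2n}\Gamma$.

By submultiplicativity, $D^u_T\ge e^{\lambda T}$. Since $T\ge l(l-m)/(k-1)$ and $n\le2l$, the result follows. ∎

### A.6 Proof of Proposition 7

Lemma 9 uses neither A1 nor A2. The zero record is fixed by $F$. The unstable eigenvector of the flow at the origin has nonzero second coordinate, so its image under $D\Phi_n$ is nonzero. Differentiating $F\Phi_n=\Phi_nf$ along the unstable manifold shows that $\mu$ is an eigenvalue of $DF(0)$.

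The flow contracts volume, so the compact invariant set $\Lambda\subset\mathbb R^3$ has volume zero. Its smooth image $\Lambda_n$ then has zero three-dimensional Hausdorff measure, and contains no $C^1$ disc of dimension three or more.

For $l\le2$ the claim is trivial. For $l\ge3$, apply Lemma 9 with $N=2\lfloor(l-1)/2\rfloor$. The unstable disc has dimension at most two. So, counting multiplicity, $DF(0)$ has at most one further eigenvalue outside the unit circle, and that eigenvalue must be real. As $N$ is even, the trace in Lemma 9 is at least $\mu^N$. With $q=1$, this gives $n\ge\mu^N$. ∎

### A.7 Proof of Proposition 8

Let $A$ be the matrix of $f$. Let $\pi$ be a smooth map from a neighborhood of $\psi(M)$ to $M$ with $\pi\circ\psi=\mathrm{id}$.

For nearby points of the torus, define their maximum by lifting them to nearby points of $\mathbb R^2$, taking the coordinatewise maximum in a fixed eigenbasis of $A$, and projecting back. This is well defined because maxima commute with translations. Near $\Lambda_k$, set
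$$h(x_{0:k-1})=\psi\Big(\max_{0\le i<k}f^{\,n-i}\pi(x_i)\Big),$$
and extend $h$ to a Lipschitz map. It is exact.

Start a rollout within $\delta$ of $\Phi_n(\omega)$, and write $\pi(x_t)=f^t\omega+A^tv_t$ with $A^tv_t$ small. Initially, $|v_t|\le Ce^{\lambda n}\delta$. Both eigenvalues of $A$ are positive, so $A$ commutes with the maximum. Over any fixed horizon and for small enough $\delta$,
$$v_{t+n}=\max(v_t,\dots,v_{t+k-1}).$$

Fix a coordinate, and suppose its largest initial value occurs at time $i<n$. That value is never exceeded, and it recurs at all times in $i+n+\bigcup_{R\ge0}[Rl,Rn]$. These intervals leave no integer gaps once $R\ge R_0=\lceil(l-1)/(k-1)\rceil$. Hence $v_t$ is constant from time
$$\tau=2n+R_0l\le\frac{l^2}{k-1}+5l$$
onward, and $F^\tau$ maps a neighborhood of $\Lambda_n$ into $\Lambda_n$.

Before time $\tau$, the distance from $\Lambda_n$ is at most $C^ne^{\lambda\tau}\delta$, which gives the bound on $\Gamma(h)$. With perturbations of size $\delta$ at each step, the Lipschitz property shows that every block of $\tau$ steps starting in that neighborhood ends within $C_h\delta$ of $\Lambda_n$. By induction over blocks, the distance is $O(\delta)$ at all times, so $h$ is stable. ∎

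## References

P. Ashwin, J. Buescu and I. Stewart. From attractor to chaotic saddle: a tale of transverse instability. *Nonlinearity*, 9, 1996.

T. Berry and S. Das. Learning theory for dynamical systems. *SIAM Journal on Applied Dynamical Systems*, 22, 2023. arXiv:2208.05349.

P. J. Brockwell, R. Dahlhaus and A. A. Trindade. Modified Burg algorithms for multivariate subset autoregression. *Statistica Sinica*, 15, 2005.

M. Casdagli. Nonlinear prediction of chaotic time series. *Physica D*, 35, 1989.

J. C. Claussen. Poincaré-based control of delayed measured systems: limitations and improved control. arXiv:0712.4221, 2007.

W. D. Dechert and R. Gençay. The topological invariance of Lyapunov exponents in embedded dynamics. *Physica D*, 90, 1996.

T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102, 2007.

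J. D. Hart. Attractor reconstruction with reservoir computers: the effect of the reservoir's conditional Lyapunov exponents on faithful attractor reconstruction. arXiv:2401.00885, 2024.

M. W. Hirsch, C. C. Pugh and M. Shub. *Invariant Manifolds*. Springer, 1977.

P. Hövel and J. E. S. Socolar. Stability domains for time-delay feedback control with latency. *Physical Review E*, 68, 2003.

B. Kalinin. Livšic theorem for matrix cocycles. *Annals of Mathematics*, 173, 2011.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

Z. Lu, B. R. Hunt and E. Ott. Attractor reconstruction by machine learning. *Chaos*, 28, 2018.

S. Oishi, H. Yamashita, H. Suzuki and S. Shirasaka. Slow-spectrum preshaping for reservoir computing: attractor reconstruction in attracting submanifolds under partial observation. arXiv:2606.24303, 2026.

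L. Pacchiardi, R. A. Adewoyin, P. Dueben and R. Dutta. Probabilistic forecasting with generative networks via scoring rule minimization. *Journal of Machine Learning Research*, 25, 2024.

S. Park and S. Tu. Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956, 2026.

T. Sauer, J. A. Yorke and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65, 1991.

F. Takens. Detecting strange attractors in turbulence. In *Dynamical Systems and Turbulence, Warwick 1980*. Springer, 1981.

W. Tucker. A rigorous ODE solver and Smale's 14th problem. *Foundations of Computational Mathematics*, 2, 2002.

M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.
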